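# Difference-in-Differences in Fixed-$T$ Panels with Factors of Unknown Number and Strength: The Exact Range of Normal Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the average treatment effect on the treated in short panels with interactive fixed effects. The number and strength of the factors are unknown, serial correlation is of unknown form, and the number of covariates and the relative group sizes are arbitrary. We give a necessary and sufficient condition for the existence of a rate-optimal estimator whose $t$-ratio is uniformly asymptotically normal. A closed-form estimator has this property whenever the condition holds. In Gaussian designs with detectable factors, it also attains the minimax variance. When the condition fails, we give a confidence set that is valid without any rank condition and whose diameter is of the smallest possible order. These results extend the main theorem of Brown, Butts and Westerlund (2023) and correct its standard error.

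## 1 Introduction

Difference-in-differences is credible only if treated and untreated units would have moved together without treatment. Interactive fixed effects relax this requirement by letting units respond differently to common factors. In a short panel the factors must be learned from the untreated cross-section, and the researcher knows neither how many there are nor how clearly they show up in the data.

Brown, Butts and Westerlund (2023), henceforth BBW, use the common correlated effects (CCE) idea of Pesaran (2006). They proxy the $r$ factors by never-treated averages of the outcome and of $m$ covariates. Their Theorem 1 states that the resulting $t$-ratio for the average treatment effect on the treated (ATT) is asymptotically standard normal, even if $r$ is unknown. It requires more pre-treatment periods than proxies, groups of comparable size, and an average loading matrix of rank $r\le m+1$.

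Among other fixed-$T$ results, those of Callaway and Karami (2023), Lei and Ross (2023) and Brown and Butts (2025) take $r$ as known. Imbens, Kallus and Mao (2021) avoid this by regularization, for a fixed data generating process with restricted serial dependence. The closest result to ours is due to Arkhangelsky and Samkov (2024). Their ridge-weighted estimator is asymptotically normal and equivalent to an oracle regression. It uses a fixed number of cohort averages, whose loadings must span the factor space, and it allows weak factors that stay above the noise level. Armstrong, Weidner and Zeleneev (2022) allow arbitrary strength, but need large $T$. These papers do not determine when normal inference on the ATT is possible with fixed $T$, or what can be achieved when it is not.

We answer both questions in the reduced form of the BBW model.

1. A closed-form estimator has an asymptotically normal $t$-ratio whenever the treated group has negligible exposure to factors that are too weak to be learned. The number of covariates may exceed both $T$ and the sample size (Theorem 1).
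2. For every class of designs defined by bounds on this exposure, our estimator gives uniformly normal, rate-optimal inference whenever any procedure does (Theorem 2).
3. A confidence set is valid with no condition on the loadings, and its diameter adapts to an explicit rate $\rho$ (Theorem 3).
4. The rate $\rho$ is optimal at every configuration of strengths and exposures. In Gaussian designs with detectable factors, our estimator is also optimal in the constant (Theorem 4).

A new standard error is needed even with strong factors. Proposition 1 gives a design satisfying the assumptions of BBW in which their nominal 95% interval has limiting coverage of 83%. This concerns the version dated May 24, 2023; we have not examined the 2026 version of that paper.

Several ingredients are borrowed. Deleting own-observation terms, and the threshold given by the square root of the number of instruments, come from work on many instruments (Angrist, Imbens and Krueger, 1999; Chao et al., 2012; Mikusheva and Sun, 2022). Van der Laan, Kallus and Bibaut (2025) study linear functionals in that setting. Juodis (2022) regularizes CCE for slope estimation. The weights in $\rho$ have the form of the singular subspace rates of Cai and Zhang (2018). Impossibility results at other kinds of irregular points appear in Hirano and Porter (2012) and Bei and Navjeevan (2026).

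Section 2 sets out the model, Section 3 the procedures, and Section 4 the results. Section 5 concludes, and the appendix contains the proofs.

## 2 The model

Fix a cohort first treated in period $g\ge2$ and a period $t\ge g$. Stack the periods $1,\dots,g-1,t$ in vectors of length $d=g$, and let $e$ be the last unit vector. The cohort $\mathcal I_g$ has $n_1$ units and the never-treated group $\mathcal I_\infty$ has $n$ units. For a never-treated unit, the $d\times k$ matrix $Z_i$ holds the outcome and the covariates, so $k=m+1$. For a treated unit, $y_i$ holds the outcome. The model is

$$
Z_i=F\Lambda_i+E_i\quad(i\in\mathcal I_\infty),\qquad
y_i=\Delta e+F\ell_i+\varepsilon_i\quad(i\in\mathcal I_g),\tag{1}
$$

where $\Delta$ is the ATT. The $d\times r$ factor matrix $F$ and the loadings $\Lambda_i,\ell_i$ are unknown and nonrandom. A *design* is a specification of these parameters and of the error distributions.

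Equation (1) is the reduced form of the BBW model, conditional on factors and treatment dates. Random deviations in slopes and treatment effects enter the errors. Random loadings can be conditioned on. If they are i.i.d. within groups, their deviations from the group mean can instead be placed in the errors. The covariates of treated units are not used, so they may respond to treatment.

Let $M$ be the average of $F\Lambda_i$ over $\mathcal I_\infty$, and let $\mu$ be the average of $F\ell_i$ over $\mathcal I_g$. Put

$$
Q=MM',\qquad \nu=\sqrt k/n .
$$

Let $\bar y$ and $\widehat\Sigma$ be the sample mean and covariance matrix of the $y_i$, the latter with divisor $n_1-1$, and let $\Sigma=\mathbb E\widehat\Sigma$. Take a spectral decomposition $\Sigma^{-1/2}Q\Sigma^{-1/2}=\sum_{j=1}^d q_ju_ju_j'$. We call $q_j$ the *strength* of direction $j$ and $\xi_j=u_j'\Sigma^{-1/2}\mu$ the treated group's *exposure* to it. Define

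$$
\phi(x)^2=\sum_{j:\,q_j\le x}\xi_j^2,\qquad
\omega_j=\min\Big\{1,\ \frac1{nq_j}+\frac{\nu^2}{q_j^2}\Big\},\qquad
\rho^2=\frac1{n_1}+\sum_{j=1}^d\omega_j\xi_j^2,\tag{2}
$$

with $\omega_j=1$ when $q_j=0$. Thus $\phi(x)$ is the total exposure to directions of strength at most $x$. The CCE rank condition implies $\phi(0)=0$. We do not impose it.

## 3 The estimator

### 3.1 The ATT and its standard error

The procedure has one tuning parameter $L$, which may diverge arbitrarily slowly.

**Estimation procedure:**

1. From the never-treated units, compute
$$\widehat Q=\frac1{n(n-1)}\sum_{i\ne j}Z_iZ_j'.$$

2. Set $\lambda=L\nu$ and $\widehat J=(\widehat\Sigma+\widehat Q/\lambda)^{-1}$.

3. Compute
$$\widehat w=\frac{\widehat J\widehat\Sigma\widehat Je}{e'\widehat J\widehat\Sigma\widehat Je},\qquad \widehat\Delta=\widehat w'\bar y .$$

4. Set $\widehat h=\widehat J(\bar y-\widehat\Delta e)/\lambda$ and $G_{ij}=\widehat w'(Z_iZ_j'+Z_jZ_i')\widehat h$ for $i\neq j$. Let $G_{i\cdot}$ be the average of $G_{ij}$ over $j\ne i$, and let $G_{\cdot\cdot}$ be the overall average. Let $\widetilde G_{ij}$ be the residuals from a least squares fit of the form $c_i+c_j$ to $(G_{ij})_{i<j}$. Compute
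$$
S_1=\frac1{n^2}\sum_i(G_{i\cdot}-G_{\cdot\cdot})^2,\qquad
S_2=\frac1{n^4}\sum_{i<j}\widetilde G_{ij}^2,\qquad
\widehat\sigma^2=\frac{\widehat w'\widehat\Sigma\widehat w}{n_1}+\max\{S_1-S_2,0\}.
$$

The inverse in step 2 exists with probability tending to one. Step 1 omits the terms $i=j$ because their bias is of order $k/n$, whereas the noise in the weak directions is of order $\nu$. In step 3, $\widehat J$ replaces the CCE annihilator. It removes directions much stronger than $\lambda$ and keeps those much weaker, so no rank is selected.

In step 4, $S_1$ is a jackknife estimate of the variance due to estimating the factors. It counts the quadratic part of that variance twice (Efron and Stein, 1981), and $S_2$ removes the excess. The residuals are those of Székely and Rizzo (2014):
$$\widetilde G_{ij}=G_{ij}-G_{\cdot\cdot}-\tfrac{n-1}{n-2}(G_{i\cdot}+G_{j\cdot}-2G_{\cdot\cdot}).$$

### 3.2 A confidence set for arbitrary loadings

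The second procedure uses a split-sample Anderson–Rubin statistic, in the spirit of Dufour and Jasiak (2001). Split $\mathcal I_\infty$ at random into halves $A$ and $A^c$, with sample means $\bar Z_A$ and $\bar Z_{A^c}$. Let $k_0=\min\{d,k\}$, and let $\widehat\Pi$ be the $k\times k_0$ matrix of leading right singular vectors of $\bar Z_A$.

For $w\in\mathbb R^d$, let $\widehat s(w)$ and $\widehat\Psi(w)$ be the sample mean and covariance matrix of $\widehat\Pi'Z_i'w$ over $A^c$. Define

$$
AR(w,x)=\frac{n_1(w'\bar y-x)^2}{w'\widehat\Sigma w}+|A^c|\,\widehat s(w)'\widehat\Psi(w)^{-1}\widehat s(w),
$$

with value $\infty$ if either variance is singular. For a chosen bound $\bar C$, set

$$
\widehat{\mathcal C}=\big\{x:\ AR(w,x)\le\chi^2_{k_0+1,1-\alpha}\text{ for some }w\text{ with }e'w=1,\ \|w\|\le\bar C\big\}.
$$

## 4 Asymptotic results

Write $\langle A,B\rangle=\operatorname{tr}(A'B)$, let $\|\cdot\|$ be the associated norm, and let $\preceq$ be the positive semidefinite order. Limits are taken along arbitrary sequences of designs indexed by $N$, so the results are uniform over the designs allowed. The constants $K,C\ge2$ are fixed.

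**Assumption 1.** $d$ is fixed, $n\to\infty$ and $n_1\to\infty$.

Neither $k$ nor $n_1/n$ is restricted.

**Assumption 2.** The errors are independent across units and have mean zero. If $X$ is any of the vectors $\operatorname{vec}E_i$ or $\varepsilon_i$, then $\mathbb E(a'X)^2\ge1/K$ and $\mathbb E(a'X)^4\le K^2$ for every unit vector $a$.

This allows heteroskedasticity and serial correlation of unknown form. When $k$ grows, it requires the errors to be weakly dependent across covariates.

**Assumption 3.** There is a $w_0$ with $e'w_0=1$, $F'w_0=0$ and $\|w_0\|\le C$.

In words, the period-$t$ factor is a bounded linear combination of the pre-treatment factors. For fixed $F$, this holds for some $C$ if the pre-treatment rows have rank $r$.

**Assumption 4.** With $H_i=F\Lambda_i-M$ and $h_i=F\ell_i-\mu$,
$$
\frac1{n_1}\sum_i\|h_i\|^2\le K,\qquad
\frac1n\sum_iH_iH_i'+\frac1{n_1}\sum_ih_ih_i'\preceq\eta Q,
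$$
where $\eta=\eta_N\ge0$ satisfies $\eta\nu\to0$.

Under random sampling within groups, this holds with $\eta=0$ for any number and strength of factors. It also covers fixed heterogeneous loadings under the usual rank condition, as Corollary 1 shows.

The tuning parameter is chosen so that

$$
L\to\infty,\qquad L^2/n_1\to0,\qquad L\eta\nu\to0.\tag{3}
$$

**Theorem 1.** *Suppose that Assumptions 1–4 and (3) hold.*

*(a) $\widehat\Delta-\Delta=O_p(\rho+\phi(L^4\nu))=O_p(L^4\rho)$.*

*(b) If $\phi(L^4\nu)=o(\rho)$, there is a nonrandom $\sigma\asymp\rho$ such that*
$$
\widehat\sigma/\sigma\to_p1,\qquad (\widehat\Delta-\Delta)/\widehat\sigma\to_dN(0,1).
$$

No gap between strong and weak factors is needed, and $r$ may exceed $m+1$. The setting of BBW is a special case.

**Corollary 1.** *Suppose that Assumptions 1–3 hold, that $k$ and $F$ are fixed, and that $n\asymp n_1\asymp N$. Suppose also that the group averages of $\|\Lambda_i\|^2$ and $\|\ell_i\|^2$ are bounded, and that the $r$-th singular value of $n^{-1}\sum_i\Lambda_i$ is bounded away from zero. If $L\to\infty$ and $L^4=o(N)$, the conclusion of Theorem 1(b) holds with $\sigma\asymp N^{-1/2}$.*

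The BBW standard error uses only the dispersion of the imputed effects among treated units. It therefore omits the error in the estimated factors, which is common to those units.

**Proposition 1.** *In the BBW model, take one cohort with $g>m+2$, and assign treatment independently with probability $p\in(0,1)$. Let $r=m+1$, with fixed factors whose pre-treatment rows have rank $r$. Let all slopes be zero, every unit's loading matrix be $I_r$, treatment effects be constant, and errors be i.i.d. standard normal. Then the BBW $t$-ratio converges in distribution to $N(0,1/(1-p))$.*

At $p=1/2$, the limiting coverage of the nominal 95% interval is about 0.83. It tends to zero as $p\to1$.

We next show that the exposure condition cannot be improved. Call a design *Gaussian* if loadings are constant within groups and all errors are i.i.d. standard normal. Such designs satisfy Assumptions 2 and 4 and have $\Sigma=I$.

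Fix the sequences $n,n_1,k,\eta$ and any nondecreasing functions $\psi_N:[0,\infty)\to[0,\infty]$. Let $\mathcal P_N$ be the class of designs that satisfy Assumptions 2–4 and have $\phi(x)\le\psi_N(x)$ for all $x$.

**Theorem 2.** *Under Assumption 1, the following are equivalent.*

*(a) $\sqrt{n_1}\,\psi_N(c\sqrt k/n)\to0$ for every $c>0$.*

*(b) There are statistics $\widetilde\Delta$ and $\widetilde\sigma>0$ such that $(\widetilde\Delta-\Delta)/\widetilde\sigma\to_dN(0,1)$ and $\widetilde\sigma=O_p(\rho)$ along every sequence in $\mathcal P_N$.*

*(c) For some $\alpha\in(0,1)$, there is a confidence set with coverage tending to $1-\alpha$ and diameter $O_p(\rho)$ along every sequence of Gaussian designs in $\mathcal P_N$ with at most one factor.*

*Under (a), the pair $(\widehat\Delta,\widehat\sigma)$ satisfies (b) if $L$ diverges slowly enough.*

Two classes illustrate the condition.

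- **A lower bound on strength.** Suppose that the treated group is exposed only to directions of strength at least $\underline q$. Then $\psi_N$ is zero below $\underline q$ and infinite from there on. Condition (a) becomes $n\underline q/\sqrt k\to\infty$. For fixed $k$, its sufficiency parallels Arkhangelsky and Samkov (2024).
- **Arbitrary strength.** If $\mu=M\gamma$ with $\|\gamma\|\le\bar\gamma$, then $\phi(x)\le\bar\gamma\sqrt x$. For this bound, (a) becomes $\bar\gamma^2\sqrt k\,n_1/n\to0$. It fails with fixed $k$, fixed $\bar\gamma>0$ and comparable groups, so no root-$N$ estimator then has a uniformly normal $t$-ratio. With comparable groups and diffuse weights, $\bar\gamma\asymp k^{-1/2}$, it holds as soon as $k\to\infty$.

When (a) fails, the rate $\rho$ remains attainable if coverage is allowed to be conservative.

**Theorem 3.** *Let $\bar C\ge C$, where $\bar C$ may depend on $N$.*

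*(a) Under Assumptions 1–3, $\liminf\mathbb P(\Delta\in\widehat{\mathcal C})\ge1-\alpha$.*

*(b) Under Assumptions 1–4, $\operatorname{diam}\widehat{\mathcal C}=O_p(\bar C\rho)$.*

Part (a) places no restriction on the loadings. If $C$ is unknown, one can let $\bar C$ diverge slowly.

The last theorem gives matching lower bounds. For a Gaussian design $P$, take $F$ to have full column rank and let $u_1,\dots,u_r$ span its columns. Let $w_*$ be the shortest vector with $e'w_*=1$ and $F'w_*=0$, and put $\sigma_*(P)=\|w_*\|\rho$.

For an orthogonal $k\times k$ matrix $O$, let $P^O$ be the design with $M$ replaced by $MO$. This changes neither strengths nor exposures. Let $\mathcal N(P,R)$ consist of the Gaussian designs that satisfy Assumption 3, have the same $r$ and strengths as $P$, and have an exposure vector within $R\rho(P)$ of that of $P$ for some choice of eigenvectors.

**Theorem 4.** *Let $P$ be a Gaussian design with $\|w_*\|\le C/2$.*

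*(a) There is a $c>0$, depending only on $d$ and $C$, such that for all $n,n_1,k$, any confidence set $\mathcal C$ with coverage at least $1-\alpha$ on $\mathcal N(P,1)$ satisfies*
$$\sup_OP^O(\operatorname{diam}\mathcal C\ge c\rho)\ge\tfrac34-2\alpha .$$

*(b) Let Assumption 1 hold and let $P=P_N$ satisfy $\min_{j\le r}q_j/\nu\to\infty$. Then*
$$
\lim_{R\to\infty}\liminf_{N\to\infty}\ \inf_{\widetilde\Delta}\ \sup_{P'\in\mathcal N(P,R)}
\mathbb E_{P'}\min\Big\{\frac{(\widetilde\Delta-\Delta)^2}{\sigma_*(P')^2},R^2\Big\}\ge1 .
$$
*If $L$ satisfies (3) and $L^4\nu<\min_{j\le r}q_j$, then $(\widehat\Delta-\Delta)/\sigma_*\to_dN(0,1)$ along every sequence in $\mathcal N(P_N,R)$. Hence $\widehat\Delta$ attains the bound.*

Both bounds apply to procedures that know the number and strengths of the factors. Our procedures match them without this knowledge.

## 5 Conclusion

With $n$ never-treated units and $k$ proxies, a factor can be learned if its strength is large relative to $\sqrt k/n$. Uniformly normal, rate-optimal inference is possible exactly when the treated group's exposure to the remaining factors is negligible. Otherwise, conservative inference is still possible at the optimal rate $\rho$.

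The results concern the total ATT. They apply to the effect on a covariate by treating that covariate as the outcome, but we do not study the direct and indirect decomposition with estimated slopes. The optimality statements refer to the data in (1), and the optimal constant is established only for Gaussian designs. We have not studied the finite-sample choice of $L$.

## Appendix: Proofs

Let $\Omega=n_1^{-1}\sum_i\operatorname{Var}(\varepsilon_i)$. Then $\Sigma=\Omega+(n_1-1)^{-1}\sum_ih_ih_i'$. Under Assumptions 2 and 4, the eigenvalues of $\Sigma$ are bounded above and away from zero, and $\widehat\Sigma-\Sigma=O_p(n_1^{-1/2})$.

Premultiplying $Z_i$, $y_i$, $F$ and $e$ by $\Sigma^{-1/2}$ leaves $\widehat\Delta$, $\widehat\sigma$ and (2) unchanged, and preserves the assumptions up to constants. In the proofs of Theorems 1 and 3(b) we therefore take $\Sigma=I$ and $\|e\|\asymp1$.

### A.1 A lemma

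Put $D=\widehat Q-Q$, $W=(I+Q/\lambda)^{1/2}$ and $\delta=\eta\lambda$. Note that $n\lambda\ge L$, $\delta\to0$ and $\eta/n\to0$. Define two Euclidean norms on $\mathbb R^d$ by

$$
|a|_W=\|Wa\|,\qquad |b|_*^2=\frac\lambda n\|Wb\|^2+\nu^2\|b\|^2 .
$$

For $L\ge1$ they satisfy

$$
|b|_*\le\sqrt{2/L}\;\lambda|b|_W.\tag{A.1}
$$

For vectors $a,b$, let $B=ab'+ba'$. Let $S_1(a,b)$ and $S_2(a,b)$ be computed as in step 4 from $G_{ij}=a'(Z_iZ_j'+Z_jZ_i')b=\langle Z_i,BZ_j\rangle$. Put

$$
V_1=\frac1{n^2}\sum_i\mathbb E\langle E_i,BM\rangle^2,\qquad
V_2=\frac1{n^2(n-1)^2}\sum_{i<j}\mathbb E\langle E_i,BE_j\rangle^2 .
$$

**Lemma A.1.** *Under the conditions of Theorem 1(a), let $a,b$ be nonrandom with $|a|_W\le1$ and $|b|_*\le1$. Then $V_1+V_2=O(1)$, and:*

*(a) $a'Db=n^{-1/2}\sum_iU_i+o_p(1)$, where the $U_i$ are martingale differences with bounded fourth moments and $n^{-1}\sum_iU_i^2=V_1+V_2+o_p(1)$;*

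*(b) $S_1(a,b)=V_1+2V_2+o_p(1)$ and $S_2(a,b)=V_2+o_p(1)$.*

*Proof.* The norm restrictions give $\|a\|\le1$, $a'Qa\le\lambda$, $b'Qb\le n$ and $\|b\|^2\le\min\{n/\lambda,n^2/k\}$. Hence

$$
\|BM\|^2\le4n,\qquad \mathbb E\|BE_j\|^4=O(n^4),\qquad
\|\operatorname{Var}(\operatorname{vec}BE_j)\|_{\rm op}=O(n^2/L).\tag{A.2}
$$

*Step 1: a law of large numbers.* For nonrandom index sets $A_i$ with $i\notin A_i$, define

$$
\zeta_j=\frac{BE_j}{\sqrt n(n-1)},\qquad X_i=\frac{BM}{\sqrt n}+\sum_{j\in A_i}\zeta_j,\qquad U_i=\langle E_i,X_i\rangle .
$$

By (A.2), $\mathbb E\|\zeta_j\|^4=O(n^{-2})$, and the covariance of $\zeta_j$ has operator norm $O(1/(nL))$.

Let $\Gamma$ be a nonrandom symmetric operator of bounded norm. Expanding $\langle X_i,\Gamma X_i\rangle$ gives a constant, a part linear in the $\zeta_j$, a diagonal quadratic part and an off-diagonal quadratic part. The last three have variances $O(1/L)$, $O(1/n)$ and $O(1/L)$. So $\langle X_i,\Gamma X_i\rangle$ has bounded mean and vanishing variance, uniformly in $i$ and $A_i$. Taking $\Gamma=I$ gives $\mathbb EU_i^4\le K^2\mathbb E\|X_i\|^4=O(1)$.

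For $i\ne l$, delete $\zeta_l$ from $X_i$ and $\zeta_i$ from $X_l$, if present. This changes $U_i$ and $U_l$ by $O(n^{-1/2})$ in fourth-moment norm. Given the errors of all other units, the two modified variables are independent. Their conditional second moments are quadratic forms of the kind just considered. Therefore $\operatorname{Cov}(U_i^2,U_l^2)\to0$ uniformly, and

$$
n^{-1}\sum_i(U_i^2-\mathbb EU_i^2)\to_p0.\tag{A.3}
$$

*Step 2: constant loadings.* Consider the array $G^0_{ij}=\langle M+E_i,B(M+E_j)\rangle$. With $A_i=\{j:j<i\}$,

$$
\frac1{n(n-1)}\sum_{i<j}G_{ij}^0=a'Qb+n^{-1/2}\sum_iU_i,\qquad n^{-1}\sum_i\mathbb EU_i^2=V_1+V_2 .
$$

Together with Step 1, this proves $V_1+V_2=O(1)$ and part (a) for $G^0$.

Now take $A_i=\{j:j\ne i\}$. Up to a term common to all $i$,
$$G^0_{i\cdot}=\sqrt nU_i-\langle E_i,BM\rangle/(n-1).$$
The last term is negligible in $S_1$ by (A.2). Also, $\mathbb E\bar U^2=(V_1+4V_2)/n$ and $n^{-1}\sum_i\mathbb EU_i^2=V_1+2V_2$. The claim for $S_1$ follows from (A.3).

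The additive part of $G^0$ drops out of $S_2$. The remaining variables $\langle E_i,BE_j\rangle$, $i<j$, are uncorrelated, with mean zero and fourth moments $O(n^4)$. Their projection on the $n$-dimensional space of additive arrays thus has expected squared norm $O(n^3)$. Their sum of squares has variance $O(n^7)$, since disjoint pairs are independent. Hence $S_2=V_2+o_p(1)$.

*Step 3: heterogeneous loadings.* The difference $G^1=G-G^0$ is

$$
G^1_{ij}=\langle H_i+H_j,BM\rangle+\langle H_i,BH_j\rangle+\langle E_i,BH_j\rangle+\langle E_j,BH_i\rangle .
$$

Assumption 4 gives $\sum_i\|H_i'a\|^2\le n\delta$ and $\sum_i\|H_i'b\|^2\le n^2\eta$. Consequently,

$$
\sum_i\|BH_i\|^2\le4n^2\eta,\qquad
\sum_i\langle H_i,BM\rangle^2\le4n^2\delta,\qquad
\sum_{i,j}\langle H_i,BH_j\rangle^2\le4n^3\eta\delta=o(n^4).
$$

Since $\sum_iH_i=0$,

$$
\sum_{i<j}G^1_{ij}=-\sum_ia'H_iH_i'b-\sum_i\langle E_i,BH_i\rangle
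=O(\sqrt{n^3\eta\delta})+O_p(n\sqrt\eta)=o_p(n^2).
$$

This completes (a). The $i$-th row sum of $G^1$ is

$$
(n-2)\langle H_i,BM\rangle-\langle H_i,BH_i\rangle-\langle E_i,BH_i\rangle+\sum_{j\ne i}\langle E_j,BH_i\rangle .
$$

The expected squares of these row sums add up to $o(n^4)$. The expected squares of the last three terms of $G^1_{ij}$, summed over pairs, are also $o(n^4)$, and the first term is additive. Thus $S_1$ and $S_2$ are $o_p(1)$ when computed from $G^1$. Since $\sqrt{S_1}$ and $\sqrt{S_2}$ are seminorms of the array, (b) follows. ∎

### A.2 Proof of Theorem 1

*Step 1: the weights.* Apply Lemma A.1(a), after rescaling, to the columns of $W^{-1}$. By (A.1), $W^{-1}DW^{-1}/\lambda=o_p(1)$. With $J=W^{-2}$, it follows that

$$
W\widehat JW=I+o_p(1),\qquad W\widehat J\widehat\Sigma\widehat JW=J+o_p(1).\tag{A.4}
$$

Because $Jw_0=w_0$, we have $1=w_0'Je\le\|w_0\|\|Je\|$. Hence $e'J^2e$ is bounded away from zero. For $w=J^2e/(e'J^2e)$, we obtain

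$$
|w|_W=O(1),\qquad|\widehat w-w|_W=o_p(1),\qquad \|w\|\ge1/\|e\|.
$$

Multiplying the definition of $\widehat w$ by $\widehat J^{-1}$ gives

$$
\widehat Q\widehat w=\lambda\widehat\Sigma\widehat v,\qquad
\widehat v=\frac{\widehat Je}{e'\widehat J\widehat\Sigma\widehat Je}-\widehat w,\qquad|\widehat v|_W=O_p(1).\tag{A.5}
$$

*Step 2: an expansion.* Let $h=\sum_{q_j>L^4\nu}\xi_ju_j/q_j$, and abbreviate $\phi=\phi(L^4\nu)$. Then

$$
\|\mu-Qh\|=\phi,\qquad\lambda\|h\|^2\le L^{-3}h'Qh,\qquad\|W^{-1}h\|\le L^{-3/2}\|h\| .
$$

Put $\rho_0^2=1/n_1+h'Qh/n+\nu^2\|h\|^2$. For large $N$, $\rho_0^2\le\rho^2\le\rho_0^2+\phi^2$. In particular, $|h|_*=O(\rho)$. Lemma A.1(a) and (3) now give

$$
\|W^{-1}Dh\|=O_p(\rho),\qquad
\lambda\|W^{-1}\widehat\Sigma h\|=O_p(L^{-1/2}+Ln_1^{-1/2})\,\nu\|h\|=o_p(\rho).\tag{A.6}
$$

By (A.5) and (A.6),

$$
\begin{aligned}
\widehat\Delta-\Delta&=\widehat w'(\bar\varepsilon-Dh)+\lambda\widehat v'\widehat\Sigma h+\widehat w'(\mu-Qh)\\
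&=w'\bar\varepsilon-w'Dh+o_p(\rho)+O_p(\phi).
\end{aligned}\tag{A.7}
$$

The first two terms are $O_p(\rho)$. Since $\omega_j\ge L^{-8}$ when $q_j\le L^4\nu$, we also have $\phi\le L^4\rho$. This proves (a).

*Step 3: normality.* Assume $\phi=o(\rho)$. Evaluate $B$, $V_1$ and $V_2$ at $(a,b)=(w,h)$, and set

$$\sigma^2=w'\Omega w/n_1+V_1+V_2 .$$

The lemma gives $\sigma=O(\rho)$. For the reverse bound, Assumption 2 gives

$$
V_1\ge\frac{\|BM\|^2}{Kn},\qquad V_2\ge\frac{k\|B\|^2}{2K^2n(n-1)}.\tag{A.8}
$$

Since $\|h\|\|M'w\|\le\sqrt\lambda\|h\||w|_W=o(\|M'h\|)$, we have

$$
\|BM\|^2=(\|w\|^2+o(1))\,h'Qh,\qquad \|B\|^2=2\|w\|^2\|h\|^2+2(w'h)^2.\tag{A.9}
$$

Thus $\sigma\asymp\rho_0\asymp\rho$.

Append the independent terms $w'\varepsilon_i/n_1$ to the martingale that represents $-w'Dh$ in Lemma A.1(a), and divide by $\sigma$. The resulting martingale differences have a sum of squares tending to one in probability, and a sum of fourth moments tending to zero. These two conditions imply that their sum converges to $N(0,1)$ (McLeish, 1974, Theorem 2.3). By (A.7), $(\widehat\Delta-\Delta)/\sigma\to_dN(0,1)$.

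*Step 4: the standard error.* We have $\bar y-\widehat\Delta e-Qh=O_p(\rho)$. By (A.4) and (A.6),

$$
\lambda W(\widehat h-h)=(W\widehat JW)W^{-1}\big(\bar y-\widehat\Delta e-Qh-Dh-\lambda\widehat\Sigma h\big)=O_p(\rho).
$$

Hence $|\widehat h-h|_*=o_p(\rho)$ by (A.1).

For $l=1,2$, the function $\sqrt{S_l(a,b)}$ is a seminorm in each argument. Expand $a$ and $b$ in orthonormal bases for $|\cdot|_W$ and $|\cdot|_*$, and apply Lemma A.1(b) to the $d^2$ pairs of basis vectors. This gives $\sqrt{S_l(a,b)}\le O_p(1)|a|_W|b|_*$ simultaneously for all $a,b$. Therefore $S_l(\widehat w,\widehat h)=S_l(w,h)+o_p(\rho^2)$, and

$$S_1-S_2=V_1+V_2+o_p(\rho^2).$$

Finally, $\widehat w'\widehat\Sigma\widehat w=w'\Sigma w+o_p(1)$ and $w'(\Sigma-\Omega)w=O(\eta\,w'Qw)=O(\delta)$. Thus $\widehat\sigma/\sigma\to_p1$. ∎

### A.3 Proofs of Corollary 1 and Proposition 1

Under the conditions of the corollary, $Q\succeq cFF'$ for some $c>0$. Assumption 4 therefore holds with bounded $\eta$, after enlarging $K$ if necessary. The vector $\mu$ is bounded and lies in the range of $Q$, and the nonzero strengths are bounded away from zero. Hence $\rho\asymp N^{-1/2}$, (3) holds, and $\phi(L^4\nu)=0$ eventually. Theorem 1(b) applies. ∎

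For the proposition, let $\bar Z$ be the never-treated mean of $Z_i$, with pre-treatment block $\widehat f$ and last row $\widehat f_t'$. Substituting steps 2 and 3 of the BBW procedure into their step 4 cancels the estimated slope. The imputed outcome is $\widehat f_t'(\widehat f'\widehat f)^{-1}\widehat f'y_{i,\rm pre}$.

The imputed effect is thus $\widetilde w'y_i$, where $\widetilde w$ is the shortest vector with $e'\widetilde w=1$ and $\bar Z'\widetilde w=0$. Since $\bar Z\to_pF$, we have $\widetilde w\to_pw_*$. The BBW variance estimator is $\widetilde w'\widehat\Sigma\widetilde w$, which converges to $\|w_*\|^2$.

The first column of $\bar Z$ is annihilated by $\widetilde w$ and has the same factor component as $\bar y$. The estimation error is therefore $\widetilde w'$ times the difference between the two groups' mean outcome errors. Multiplied by $\sqrt{n_1}$, it converges to a centered normal with variance $\|w_*\|^2\{1+p/(1-p)\}$. The claim follows. ∎

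### A.4 Proof of Theorem 2

Under (a), a diagonal argument gives $c_N\to\infty$ with $\sqrt{n_1}\psi_N(c_N\nu)\to0$. Any $L$ that satisfies (3) and $L^4\le c_N$ then gives (b), by Theorem 1. The Wald interval shows that (b) implies (c).

To show that (c) implies (a), we combine a mixture over signs (see Ingster and Suslina, 2003) with analytic continuation of the coverage probability. The latter is a classical device for similar tests (see Linnik, 1968).

Let $\mathcal C$ satisfy (c). If (a) fails, there are $c,\epsilon>0$ and a subsequence along which $\sqrt{n_1}\psi_N(c\nu)\ge\epsilon$. We work along it. Fix $x\in\mathbb R$, and let $e_1$ be the first unit vector. For $\vartheta=(s,\theta,a)\in\mathbb R^3$ and $v\in\{\pm k^{-1/2}\}^k$, consider the Gaussian design

$$
F=f=e_1+\theta e,\qquad M=s\sqrt\nu\,fv',\qquad \mu=af/\sqrt{n_1},\qquad\Delta=x/\sqrt{n_1}.
$$

Let $\mathcal B$ be the open set where $s>\sqrt c$, $|\theta|<1$ and $|a|<\epsilon/2$. On $\mathcal B$, Assumption 3 holds with $w_0=e-\theta e_1$. The single nonzero strength exceeds $c\nu$, and its exposure is below $\epsilon/\sqrt{n_1}$ in absolute value. These designs therefore belong to $\mathcal P_N$.

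Let $p_N(\vartheta)$ be the probability that $x/\sqrt{n_1}\in\mathcal C$, averaged over $v$. Because (c) holds along every sequence of designs, the convergence of coverage is uniform in $v$. Thus $p_N\to1-\alpha$ on $\mathcal B$.

Let $P_0$ be the Gaussian design with all means zero. Let $X$ stack $\sqrt n\operatorname{vec}\bar Z$ and $\sqrt{n_1}\bar y$, and let $z_v$ be its mean in the design above. Then

$$
p_N(\vartheta)=\mathbb E_0\big[1\{x/\sqrt{n_1}\in\mathcal C\}\,\mathcal L_\vartheta\big],\qquad
\mathcal L_\vartheta=2^{-k}\sum_v\exp(z_v'X-z_v'z_v/2).
$$

The vector $z_v$ is polynomial in $\vartheta$, so this formula extends $p_N$ to an entire function on $\mathbb C^3$. Using $n\nu=\sqrt k$, for complex $\vartheta$ we have

$$
\mathbb E_0|\mathcal L_\vartheta|^2=4^{-k}\sum_{v,\tilde v}\exp(z_v'\overline{z_{\tilde v}})
=\cosh^k\!\Big(\frac{|s|^2\|f\|^2}{\sqrt k}\Big)\exp\|af+xe\|^2 .
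$$

This is at most $\exp(|s|^4\|f\|^4/2+\|af+xe\|^2)$, which does not depend on $N$. By Montel's theorem, every subsequence of $p_N$ has a further subsequence converging to an entire function. Any such limit equals $1-\alpha$ on the open real set $\mathcal B$, and hence everywhere. So $p_N(\vartheta)\to1-\alpha$ for all $\vartheta$.

Now take $\vartheta=(0,-x/a,a)$ with real $a\ne0$. Then $\|z_v\|=|a|$, so the law of the data is within total variation distance $|a|$ of $P_0$. Letting $a\to0$ shows that

$$P_0(x/\sqrt{n_1}\in\mathcal C)\to1-\alpha\quad\text{for every }x\in\mathbb R .$$

Fix $R>0$ and $l$ values of $x$ spaced more than $R$ apart. If $\sqrt{n_1}\operatorname{diam}\mathcal C\le R$, at most one of them is covered. Taking expectations of the number covered gives

$$\liminf P_0(\sqrt{n_1}\operatorname{diam}\mathcal C>R)\ge1-\alpha-1/l .$$

This holds for all $R$ and $l$. But $P_0\in\mathcal P_N$ and $\rho(P_0)=n_1^{-1/2}$, which contradicts (c). ∎

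### A.5 Proof of Theorem 3

(a) At $w_0$ we have $w_0'y_i-\Delta=w_0'\varepsilon_i$ and $\widehat\Pi'Z_i'w_0=\widehat\Pi'E_i'w_0$. Condition on the split and on the data in $A$. Over $\mathcal I_g\cup A^c$, these variables are independent and centered. Their fourth moments are bounded and their covariances are bounded away from zero, uniformly in the conditioning variables.

Lyapunov's theorem and Chebyshev's inequality give $AR(w_0,\Delta)\to_d\chi^2_{k_0+1}$ along any subsequence on which $k_0$ is constant. Since $w_0$ is feasible in the definition of $\widehat{\mathcal C}$, (a) follows.

(b) Let $x\in\widehat{\mathcal C}$, and let $w$ be a corresponding vector. In the normalized coordinates, $\|w\|=O(\bar C)$. The $O_p$ factors below do not depend on $x$, $w$ or $b$. The first term of $AR$ gives

$$|x-\Delta|\le|w'\mu|+O_p(\bar C/\sqrt{n_1}).$$

Put $z=\|M'w\|$ and $\kappa=\bar C+\sqrt\eta\,z$. Assumptions 2 and 4 give $\operatorname{tr}\widehat\Psi(w)=O_p(\kappa^2)$. The second term of $AR$ then gives $\|\widehat s(w)\|=O_p(\kappa/\sqrt n)$.

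Let $\bar H$ be the mean of the $H_i$ over either half. Random splitting gives $\mathbb E\bar H\bar H'\preceq O(\eta/n)Q$. As $d$ is fixed, $\|\bar H'b\|=O_p(\sqrt{\eta/n})\|M'b\|$ simultaneously for all $b$. Also, $\|\bar E_{A^c}\widehat\Pi\|=O_p(n^{-1/2})$ and $\|\bar E_A\|=O_p(\sqrt{k/n})$. Therefore

$$
\|\widehat\Pi'M'w\|=O_p(\kappa/\sqrt n),\qquad
\|\bar Z_A'b\|=O_p\big(\|M'b\|+\sqrt{k/n}\,\|b\|\big).
$$

The vector $M'w$ lies in a nonrandom subspace of dimension at most $d$, so $\|\bar E_AM'w\|=O_p(z/\sqrt n)$. Since $M=\bar Z_A\widehat\Pi\widehat\Pi'-\bar H_A-\bar E_A$, we conclude that

$$
|b'Qw|\le O_p(1)\Big\{\kappa\Big(\frac{\|M'b\|}{\sqrt n}+\nu\|b\|\Big)+\frac{z\|b\|}{\sqrt n}\Big\}.\tag{A.10}
$$

Take $b=w$ and use $1/n\le\nu$ and $\eta\nu\to0$. This gives
$$z^2\le O_p(1)(\bar Cz\sqrt\nu+\bar C^2\nu)+o_p(1)z^2.$$
Hence $z=O_p(\bar C\sqrt\nu)$ and $\kappa=O_p(\bar C)$.

Next take $b=(Q+\nu I)^{-1}\mu$. Then $w'\mu=b'Qw+\nu b'w$, and

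$$
\frac{\|M'b\|^2}n+\nu^2\|b\|^2=\sum_j\xi_j^2\frac{q_j/n+\nu^2}{(q_j+\nu)^2}\le\sum_j\omega_j\xi_j^2\le\rho^2 .
$$

By (A.10), $|w'\mu|=O_p(\bar C\rho)$. ∎

### A.6 Proof of Theorem 4

We construct a path of designs and average it over rotations of the proxies. Such averaging is used in panel models by Chamberlain and Moreira (2009). By translation, take $\Delta=0$ at $P$.

*Step 1: the path.* Define

$$
u_0=\frac{w_*}{\|w_*\|},\qquad a_j=-\frac{\omega_j\xi_j}\rho,\qquad a=\sum_{j=1}^ra_ju_j,\qquad \kappa=\frac1{n_1\rho}.
$$

Then $\kappa$ and $-a'\mu$ are nonnegative and sum to $\rho$. Also, $\|a\|^2\le\max_{j\le r}\omega_j\le1$.

Let $R_\theta=\exp\{\theta(u_0a'-au_0')\}$. This rotates the plane spanned by $u_0$ and $a$ through the angle $\theta\|a\|$, and is the identity if $a=0$. It preserves the space $\operatorname{span}(F,u_0)$, which contains $e$.

For $|\theta|\|a\|\le1/C$, let $P_\theta$ have factors $R_\theta F$, never-treated mean $R_\theta M$, and treated mean $m_\theta=\mu+\theta\kappa u_0$. This is a design of the form (1), with ATT

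$$
\Delta_\theta=\frac{(R_\theta u_0)'m_\theta}{e'R_\theta u_0}
=\frac{\theta\kappa\cos(\theta\|a\|)-a'\mu\,\sin(\theta\|a\|)/\|a\|}{e'R_\theta u_0}.
$$

Indeed, $m_\theta-\Delta_\theta e$ lies in $\operatorname{span}(F,u_0)$ and is orthogonal to $R_\theta u_0$, so it lies in the span of $R_\theta F$.

The denominator is at most one and is within $|\theta|\|a\|$ of $1/\|w_*\|$. The vector $w_*$ of the new design is $R_\theta u_0/(e'R_\theta u_0)$, whose norm is at most $C$. For $\theta\ne0$ we also get

$$
\frac12\le\frac{\Delta_\theta}{\theta\rho}\le C,\qquad
\Delta_\theta=\theta\sigma_*(P)\{1+O(|\theta|\|a\|)\}.\tag{A.11}
$$

The strengths are unchanged, and the new exposures are $u_j'R_\theta'(m_\theta-\Delta_\theta e)$, $j\le r$. The projection of $R_\theta'\mu-\mu$ on the span of $F$ has norm at most $\theta^2\|a\||a'\mu|/2$. The exposure vector therefore moves by at most
$$|\theta|\rho/2+|\theta|\kappa+|\Delta_\theta|\le2C|\theta|\rho.$$
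Hence $P_\theta^O\in\mathcal N(P,2C|\theta|)$ for every $O$.

*Step 2: Fisher information.* Let $\bar P_\theta$ be the average of $P_\theta^O$ over Haar-distributed $O$, and let $\mathcal J$ be its Fisher information for $\theta$. The treated sample contributes $n_1\kappa^2=1/(n_1\rho^2)$. For the never-treated sample, $X=\sqrt n\bar Z$ is sufficient. Its law at $\theta$ is that of $R_\theta X$ at zero, so $\mathcal J$ does not depend on $\theta$.

Put $s_j=nq_j$. At $\theta=0$, $X$ equals $\sum_{s_j>0}\sqrt{s_j}\,u_jv_j'$ plus standard normal noise, where the $v_j$ form a uniformly distributed orthonormal frame. The score is

$$
(X'u_0)'\sum_{s_j>0}a_j\sqrt{s_j}\,\widehat v_j,\qquad\widehat v_j=\mathbb E(v_j\mid X).
$$

The vector $X'u_0$ is standard normal and independent of the $\widehat v_j$. Changing the signs of $v_j$ and $X'u_j$ shows that $\mathbb E\widehat v_j'\widehat v_l=0$ for $j\ne l$. The never-treated contribution is thus $\sum_ja_j^2s_j\mathbb E\|\widehat v_j\|^2$.

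Let $k'=k-\operatorname{rank}M+1$. We claim that

$$
\mathbb E\|\widehat v_j\|^2\le\frac{s_j+1}{s_j+k'}.\tag{A.12}
$$

This is trivial for $k'=1$, so let $k'\ge2$. Conditioning also on the other $v_l$ can only increase the left side. Given them, $v_j$ is uniform on the unit sphere of a $k'$-dimensional subspace. Let $x$ be the projection of $X'u_j$ on that subspace, and put $\tau=\sqrt{s_j}\|x\|$.

The posterior density of $u=v_j'x/\|x\|$ is proportional to $\exp(\tau u)(1-u^2)^{(k'-3)/2}$. Its mean $\bar u\ge0$ is the length of the posterior mean of $v_j$. Integration by parts gives

$$(k'-1)\bar u=\tau\,\mathbb E_{\rm post}(1-u^2)\le\tau(1-\bar u^2).$$

The function $\chi(y)=y/(1-y)^2$ is increasing and convex on $[0,1)$, and $\mathbb E\tau^2=s_j(s_j+k')$. By Jensen's inequality,

$$
\chi(\mathbb E\bar u^2)\le\frac{s_j(s_j+k')}{(k'-1)^2}\le\chi\Big(\frac{s_j+1}{s_j+k'}\Big),
$$

which proves (A.12). Since $\omega_j=\min\{1,(s_j+k)/s_j^2\}$ and $k-k'\le d$, we obtain

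$$
\mathcal J\le\frac1{\rho^2}\Big[\frac1{n_1}+\sum_{s_j>0}\omega_j\xi_j^2\min\Big\{s_j,\Big(1+\frac1{s_j}\Big)\Big(1+\frac d{s_j}\Big)\Big\}\Big].
$$

Thus $\mathcal J\le2(1+d)$ always, and $\mathcal J\le1+o(1)$ under the conditions of (b).

*Step 3: part (a).* Take $\theta=\frac12\min\{1/C,(2+2d)^{-1/2}\}$. The total variation distance between $\bar P_0$ and $\bar P_\theta$ is at most $\theta\sqrt{\mathcal J}/2\le1/4$. Both are mixtures of designs in $\mathcal N(P,1)$. Under $\bar P_0$, the set $\mathcal C$ therefore contains both $0$ and $\Delta_\theta$ with probability at least $3/4-2\alpha$. By (A.11), part (a) holds with $c=\theta/2$.

*Step 4: part (b).* Now $\max_{j\le r}\omega_j\to0$, so $\|a\|\to0$. Put $R_0=R/(2C)$. By Step 1, uniformly over $|\theta|\le R_0$,

$$\sigma_*(P_\theta)/\sigma_*(P)\to1,\qquad \Delta_\theta/\sigma_*(P)=\theta+o(1).$$

Give $\theta$ the prior density $R_0^{-1}\cos^2(\pi\theta/(2R_0))$ on $[-R_0,R_0]$, which has Fisher information $\pi^2/R_0^2$. By the van Trees inequality (Gill and Levit, 1995), every estimator of $\theta$ has Bayes mean squared error at least $1/(\mathcal J+\pi^2/R_0^2)$.

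Apply this to $\widetilde\Delta/\sigma_*(P)$ clipped to $[-R_0,R_0]$. Its squared error is at most $\min\{(\widetilde\Delta/\sigma_*(P)-\theta)^2,R^2\}$. Letting $N\to\infty$ and then $R\to\infty$ proves the lower bound.

For attainment, take any sequence in $\mathcal N(P_N,R)$ and use the notation of Section A.2. Here $\phi=0$ and $\rho_0=\rho$ eventually. The matrix $J$ differs by $o(1)$ from the projection orthogonal to $F$, so $w-w_*\to0$. Also, $w_*'h=0$ and $\Omega=I$.

In a Gaussian design, (A.8) holds with equality when $K$ is replaced by one. By (A.9), $\sigma^2=\|w_*\|^2\rho^2(1+o(1))$. Theorem 1(b) completes the proof. ∎
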